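# THE COMPUTATION OF KNAPSACK FUNCTIONS WITH LITTLE MEMORY

Claude

*Autonomous unpublished manuscript*

The bounded knapsack function is

$$G(x)=\max\{\textstyle\sum_{i=1}^m\Pi_iZ_i;\ \sum_{i=1}^m l_iZ_i\le x,\ 0\le Z_i\le b_i,\ Z_i\text{ integer}\}.$$

Dynamic programming evaluates it with a table of about $x$ numbers. We show that the table can be dispensed with at a cost in time only slightly more than polynomial, however large the values $\Pi_i$ may be. Let $N$ be $x$ plus the length of the input. A randomized algorithm, correct with high probability, finds $G(x)$ exactly in time $N^{O(\log\log N)}$ with $(\log N)^{O(1)}$ bits of working memory. It can instead run in time polynomial in $N$ with $x^{1-1/\log\log N}(\log N)^{O(1)}$ bits. In contrast we prove that, for suitable lengths, every fixed recursion of maxima and sums with $x^{1-\epsilon}$ memory cells needs $x^{\Omega(\epsilon\log m)}$ steps. For the unbounded function with lengths at most $\lambda$ we give a deterministic algorithm whose memory is polynomial in the input length, and whose time is $\lambda^{O(\log\log\log\lambda)}$ times such a polynomial.

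---

A KNAPSACK calculation is limited by two things, the time it takes and the memory it occupies. This paper is about the second.

Let positive integer lengths $l_1,\dots,l_m$, nonnegative integer values $\Pi_1,\dots,\Pi_m$ and bounds $b_1,\dots,b_m$ be given. They define the function $G$ above. The case in which every $b_i=1$ is the 0–1 problem. With no bounds one has the function $F$ of Gilmore and Gomory (reference 11). The values are written in binary and may be enormous compared with $x$. This is the situation in the cutting stock problem, where the lengths are measurements but the values are the exact prices of a linear program.

In reference 11 it was observed that the values of $F$ can be kept in a circular table as long as the longest piece. Recent algorithms, such as those of references 1 and 14, save time but still use tables. Two ways of doing without a table are known.

The first is algebraic: one extracts a coefficient from a generating polynomial. In references 8, 15, 17 and 19 this gives polynomial time with very little memory, provided that *all* the numbers are small. For the knapsack problem its time grows with the values $\Pi_i$ themselves, and so is exponential in their number of digits.

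The second is bisection, as in reference 20. One guesses the length given to the first half of the pieces and recomputes each half whenever it is needed. This permits arbitrary values but takes time $x^{O(\log m)}$. If the table is merely shortened by a factor $D$, the time is multiplied by $D^{O(\log m)}$. To our knowledge these have been the best bounds for arbitrary values.

Our main result, Theorem 6, reduces the factor $D^{O(\log m)}$ to $D^{O(\log\log N)}$ by a randomized algorithm. In particular, with polylogarithmic memory the time falls from $N^{O(\log N)}$ to $N^{O(\log\log N)}$. We do not reach polynomial time with polylogarithmic memory.

The method starts from the fact behind the ordered step-off of reference 11: when ties are broken lexicographically, a part of an optimal pattern is again optimal. We use it to treat the optimal pattern as something to be *learned*. The pattern turns out to have a very short description, and any short description that is right on a random sample of the variables is nearly right on all of them. One can therefore solve a sample and then repair a few errors.

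The tools for this come from learning theory. They are the halving predictor (reference 18), prediction from a random sample (reference 12), compression by majority vote (reference 10), and Occam's razor (reference 4). The square-root recursion and the doubling of weights resemble Clarkson's linear programming algorithms (reference 5). An exponent of the same doubly logarithmic form occurs, for a different problem about commutative programs, in reference 9.

In Section 1 we set up a general problem and treat bisection. Section 2 constructs the short descriptions, and Section 3 gives the main algorithm. In Section 4 we apply it to $G$, to the cutting-knife limit, and to approximation. Section 5 gives a deterministic algorithm for $F$ with a smaller exponent and polynomial memory. In Section 6 we prove that the exponent of bisection cannot be improved, beyond a constant factor, by any fixed recursion of maxima and sums.

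Throughout, the input is read-only and the output is write-only, and neither is counted as memory. Logarithms are to base 2. We assume without loss that the bounds $N$ and $\lambda$ exceed a suitable absolute constant.

## 1. LEADING PATTERNS

ALL THAT we need to know about lengths is that they can be added in any order and that their sums take few values. Let $M$ be a finite commutative monoid, written additively. There are $m$ variables. Variable $i$ takes a *symbol* $a\in\{0,\dots,b_i\}$, which has a *size* $g_i(a)\in M$ and a nonnegative integer *value* $v_i(a)$.

A *pattern* on a set $A\subseteq\{1,\dots,m\}$ assigns a symbol $z_i$ to each $i\in A$. Its size and value are the sums of those of its symbols. Its restriction to $P\subseteq A$ is written $z_P$.

In Sections 1 to 3, $N$ is an upper bound on $m$, on $|M|$, on each $b_i+1$, and on the number of digits of each value. We put $w=\lceil\log N\rceil$. The elements of $M$ are numbered. We assume that sums in $M$, the numbers $b_i$, the sizes, and the individual digits of the values can be computed in time $N^{O(1)}$ with $O(w)$ bits.

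Of two patterns on the same set, the *better* is the one of larger value. If the values are equal, it is the one with the larger symbol at the first index where they differ. For patterns $u,u'$ on one set and $u''$ on a disjoint set,

$$u\text{ is better than }u'\iff(u,u'')\text{ is better than }(u',u''). \tag{1}$$

Two patterns given by subroutines can be compared with $N^{O(1)}$ steps and calls and $O(w)$ bits, by adding their values column by column and keeping only the carries. Thus no value ever has to be stored.

A pattern on $A$ is *leading* if it is the best of all patterns on $A$ of its size.

**THEOREM 1.** *There are at most $N$ leading patterns on any set, and every restriction of a leading pattern is leading.*

There is at most one leading pattern of each size. If $z_P$ could be replaced by a better pattern of the same size, then by (1) so could $z$. This proves the theorem.

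Now fix an integer $D$ with $1\le D\le|M|$. Divide $M$ into $D$ *batches* of consecutive elements, each with at most

$$S=\lceil |M|/D\rceil$$

members. Our algorithms treat one batch of sizes at a time. The reader interested only in the smallest memory may take $D=|M|$ and $S=1$.

We need bisection in the following form. Let $c$ be a pattern on $A$, and let $A$ be divided into $k$ classes, some possibly empty. A *variant* of $c$ is a pattern that differs from $c$ in at most one place in each class. It is stored as a list of changes.

**THEOREM 2.** *Let $k\le N$ be a power of two, and let $A$, its classes and $c$ be given by subroutines. For any batch $Y$ one can find the best variant of each size $y\in Y$, where one exists, with $N^{O(1)}D^{2\log k}$ steps and subroutine calls. The memory, apart from that of the subroutines, is $O(Skw)$ bits.*

If $k=1$ there are at most $N^2+1$ variants, and we try them all. Otherwise we split the classes into two groups of $k/2$. For each of the $D^2$ pairs of batches $(Y_1,Y_2)$ we solve the first group for $Y_1$ and the second for $Y_2$. We form all unions of the two sets of answers, and keep for each $y\in Y$ the best union of size $y$ seen so far.

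By (1), each half of the best variant of size $y$ is the best variant of its own size on its group, so that variant is found. There are $O((2D^2)^{\log k})$ recursive calls. A call with $k'$ classes stores $3S$ lists of at most $k'$ changes, and the theorem follows.

When $|A|\le k$ we may give each index its own class. Every pattern is then a variant, and running through the batches generates all leading patterns on $A$. We shall use Theorem 2 only with $k=w^{O(1)}$. Its number of steps then has the form

$$N^{O(1)}D^{O(\log w)}. \tag{2}$$

A product of a fixed number of bounds of the form (2) again has that form.

## 2. SHORT DESCRIPTIONS OF LEADING PATTERNS

A PATTERN has up to $m$ symbols, so in general we cannot afford to store even one. In this section we show that a leading pattern can be recovered from $O(w^3)$ bits.

A *rule* consists of a set $U$ of fewer than $16w$ indices, a subset $P\subseteq U$, and a pattern $u$ on $P$. It makes a prediction at every index $i$, as follows. Among the leading patterns on $U\cup\{i\}$ that agree with $u$ on $P$, take the symbol that occurs most often in place $i$. Ties, including the case in which there is no such pattern, are settled in favor of the least symbol.

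A rule occupies $O(w^2)$ bits. By Theorem 2 a prediction can be computed within the time (2) and with $O(Sw^2)$ bits, using one pass over the leading patterns for each symbol.

Let $z$ be a pattern on $A$, and let a probability distribution on $A$ be given. To *draw a rule*, put $k=16w$, draw $i_1,\dots,i_k$ independently from the distribution, and choose $t$ uniformly from $1,\dots,k$. Then set

$$U=\{i_j;\ j\ne t\},\qquad P=\{i_j;\ j<t\},\qquad u=z_P. \tag{3}$$

The *error* of a rule is the probability of the set of indices $i\in A$ at which it fails to predict $z_i$.

**THEOREM 3.** *If $z$ is leading, the expected error of the rule (3) is at most $1/16$.*

The index $i_t$ has the given distribution and is independent of the rule. The expected error is therefore the probability that the rule fails at $i_t$.

Fix $i_1,\dots,i_k$, and let $Q$ be the set of these indices. Let $\nu_t$ count the leading patterns on $Q$ that agree with $z$ at $i_1,\dots,i_t$. By Theorem 1,

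$$N\ge\nu_0\ge\nu_1\ge\dots\ge\nu_k\ge1.$$

For every $t$ we have $U\cup\{i_t\}=Q$, so the prediction at $i_t$ is a vote among the $\nu_{t-1}$ patterns. If it is wrong, another symbol has at least as many votes as $z_{i_t}$, and hence $\nu_t\le\nu_{t-1}/2$. This can happen for at most $w$ of the $16w$ values of $t$, which proves the theorem.

A *code* is a list of $4w$ rules. It defines a pattern on *all* the indices: the symbol in place $i$ is the most frequent of the predictions, ties being settled as before. We use the same letter for a code and its pattern. A symbol of a code can be computed within the time (2) and with $O(Sw^2)$ bits.

We write every code with exactly $\sigma$ bits, where $\sigma$ is a power of two and $w^3\le\sigma=O(w^3)$. One fixed code, the *default*, is returned whenever an algorithm has nothing else to return.

**Algorithm A (Encoding).** The input is a set $A$ and a pattern $z$ on it, given by subroutines.

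> I. If $A$ is empty, return the default. Otherwise start with an empty list of rules.
>
> II. 1. Give each $i\in A$ the weight $2^{e_i}$, where $e_i$ is the number of rules on the list that fail at $i$.
>
> &emsp; 2. Draw a rule, using the distribution proportional to these weights. Append it to the list if its error is at most $1/8$, and otherwise reject it.
>
> III. If the list has $4w$ rules, return it. If the last $\sigma$ rules drawn were all rejected, return the default. Otherwise go to II.

The weights are integers of $O(w)$ bits. They are recomputed when needed and are not stored.

**THEOREM 4.** *If $z$ is leading, then with probability at least $1-4w2^{-\sigma}$ Algorithm A returns a code that agrees with $z$ on $A$. On every input its number of steps and subroutine calls has the form (2), and it uses $O(Sw^3)$ bits.*

By Theorem 3 and Markov's inequality, each rule drawn is accepted with probability at least $1/2$. This gives the stated probability of completing the list.

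The total weight starts at $|A|\le2^w$, and each accepted rule multiplies it by at most $9/8$. When the list is complete,

$$2^{e_i}\le2^w(9/8)^{4w}<2^{2w}$$

for every $i\in A$. So fewer than half of the rules fail at $i$, and the vote gives $z_i$. At most $4w\sigma$ rules are drawn, and the bounds on time and memory follow from those for a prediction.

## 3. COMPUTATION OF LEADING PATTERNS

WE CAN now store a leading pattern, but we have still to find it. The algorithm of this section finds it from a code that is wrong in at most $r_j$ places, where

$$r_j=32\sigma\cdot2^{2^j}\qquad(j=0,1,2,\dots).$$

For $j\ge1$ put $\theta_j=2^{-2^{j-1}-1}$. Then

$$\theta_jr_j=r_{j-1}/2,\qquad\theta_jr_{j-1}=16\sigma. \tag{4}$$

We need only $j\le J=\lceil\log w\rceil$, since $r_J\ge m$.

Identify the indices with distinct elements of the field of order $2^w$. The field can be constructed by exhaustive search in time $N^{O(1)}$ with $O(w)$ bits. We use it in two ways.

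First, each field element $\alpha$ divides the indices into $r_0^2$ classes, according to the first $2\log r_0$ bits of $\alpha i$. Two given indices fall in the same class for a fraction $r_0^{-2}$ of the elements $\alpha$. Hence any set of at most $r_0$ indices is separated by some $\alpha$.

Second, to *sample $A$ at rate $\theta_j$* we choose a random polynomial of degree less than $2\sigma$ over the field. We keep those $i\in A$ at which the first $2^{j-1}+1$ bits of its value vanish. Each index is kept with probability $\theta_j$, and any $2\sigma$ of these events are independent. Only the polynomial is stored.

**Algorithm B (Sample and Repair).** A call $B_j(A,C,Y)$ receives a set $A$, a list $C$ of at most $S$ codes, and a batch $Y$. It returns one code for each $y\in Y$.

> I. If $j=0$, do the following and stop.
>
> &emsp; 1. For each $c\in C$ and each field element $\alpha$, apply Theorem 2 to $c_A$ with the classes defined by $\alpha$. Keep for each $y\in Y$ the best pattern of size $y$ so found.
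>
> &emsp; 2. Encode these patterns by Algorithm A and return the codes.
>
> II. Sample $A$ at rate $\theta_j$, obtaining $P$.
>
> III. For each batch $Y'$ do the following.
>
> &emsp; 1. Let $C'=B_{j-1}(P,C,Y')$.
>
> &emsp; 2. Let $C''=B_{j-1}(A,C',Y)$.
>
> &emsp; 3. For each $y\in Y$, consider the codes obtained so far in III.2 whose patterns on $A$ have size $y$. Keep one whose pattern on $A$ is best.
>
> IV. Return the codes kept.

The point of the algorithm lies between III.1 and III.2. The codes in $C'$ were made to fit the sample $P$ only, but they are then used on the whole of $A$.

**THEOREM 5.** *For every $D$ with $1\le D\le|M|$ and every batch $Y$, a randomized algorithm produces a code for each $y\in Y$ in time $N^{O(1)}D^{O(\log\log N)}$, with $O(\lceil|M|/D\rceil\log^7N)$ bits of memory. For each $y\in Y$ that is the size of a pattern on $\{1,\dots,m\}$, the code gives the leading pattern of that size with probability at least $1-N^{-2}$.*

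We use the following inequality from reference 3. Let $K\ge4$ be even, and let $X$ be a sum of $K$-wise independent variables with values in $[0,1]$, with mean $\mu$. Then for $a>0$,

$$\Pr\{|X-\mu|\ge a\}\le8\left(\frac{K\mu+K^2}{a^2}\right)^{K/2}.$$

For $K=2\sigma$ and $a\ge\max(\mu,16\sigma)$ the fraction is at most $1/8+1/64<1/4$. In that case

$$\Pr\{|X-\mu|\ge a\}\le8\cdot2^{-2\sigma}. \tag{5}$$

Put $\epsilon_0=4w2^{-\sigma}$ and $\epsilon_j=2\epsilon_{j-1}+16\cdot2^{-\sigma}$. We prove the following assertion by induction on $j$.

> Let $z$ be a leading pattern on $A$, of size $y\in Y$. Suppose that some $c\in C$ differs from $z$ in at most $r_j$ places of $A$. Then, except with probability at most $\epsilon_j$, the code that $B_j(A,C,Y)$ returns for $y$ agrees with $z$ on $A$.

If $j=0$, some $\alpha$ separates the places where $c$ and $z$ differ, so $z$ is one of the variants considered. Being leading, it is the pattern kept for $y$, and Theorem 4 applies.

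Let $j\ge1$. Call the sample $P$ *good* if

(a) it contains at most $r_{j-1}$ of the places where $c$ differs from $z$, and

(b) every code that differs from $z$ in more than $r_{j-1}$ places of $A$ differs from $z$ somewhere in $P$.

By (4), the number counted in (a) has mean at most $r_{j-1}/2$. Thus (5), with $a=r_{j-1}/2$, shows that (a) fails with probability at most $8\cdot2^{-2\sigma}$.

For any one code as in (b), the number of its differences that fall in $P$ has mean $\mu>16\sigma$. By (5) with $a=\mu$, this number is zero with probability at most $8\cdot2^{-2\sigma}$. There are at most $2^\sigma$ codes. Altogether, $P$ is good except with probability at most $16\cdot2^{-\sigma}$.

Suppose that $P$ is good, and consider the pass through III in which $Y'$ contains the size of $z_P$. By Theorem 1, $z_P$ is leading. By (a) and the induction assumption, $C'$ contains a code $c'$ that agrees with $z$ on $P$, except with probability at most $\epsilon_{j-1}$. Statement (b) holds for all codes at once, so it applies to $c'$ although $c'$ depends on $P$. Hence $c'$ differs from $z$ in at most $r_{j-1}$ places of $A$.

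By the induction assumption again, $C''$ contains a code that agrees with $z$ on $A$, except with a further probability at most $\epsilon_{j-1}$. No pattern of size $y$ is better than $z$. Therefore III.3 ends with a code for $z$, whatever the other passes produce. This proves the assertion.

We now call $B_J$ with $A=\{1,\dots,m\}$ and with $C$ consisting of the default code. Since $r_J\ge m$, the assertion applies to every leading pattern whose size is in $Y$. Moreover

$$\epsilon_J\le2^J(4w+16)2^{-\sigma}\le N^{-2}/2.$$

There are $O((2D)^J)$ calls in all. The set $A$ in any call is defined by at most $J$ stored polynomials. A symbol of a code is computed directly from the code and the data of the problem, with no reference to the calls that produced the code. The work within one call, apart from its recursive calls, is therefore a product of a fixed number of bounds (2). The total time has the form (2) as well.

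Each of the $J$ upper levels stores one polynomial and $O(S)$ codes, which take $O(Sw^4)$ bits. Step I takes $O(Sr_0^2w)=O(Sw^7)$ bits.

Finally, the draws in Algorithm A can be made with fair coins by rejection, giving up after $\sigma$ attempts. A draw then fails with probability at most $2^{-\sigma}$, and there are only $2^{O(w\log w)}$ draws. This adds less than $N^{-2}/2$ to the probability of error and completes the proof of Theorem 5.

## 4. APPLICATION TO BOUNDED KNAPSACK FUNCTIONS

WE NOW return to the function $G$.

**THEOREM 6.** *Let $N$ be at least $x$ plus the length of the input, and let $D$ be an integer with $1\le D\le x$. A randomized algorithm finds $G(x)$ and an optimal solution, with probability at least $1-1/N$, in time*

$$N^{O(1)}D^{O(\log\log N)}$$

*and with $O((x/D)\log^7N)$ bits of memory. In particular one may have either*

*(i) time $N^{O(\log\log N)}$ with $O(\log^7N)$ bits, or*

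*(ii) time $N^{O(1)}$ with $O(x^{1-1/\log\log N}\log^7N)$ bits.*

We may suppose $b_i\le x$. Let $M=\{0,1,\dots,x,\infty\}$, where every number or sum exceeding $x$ is replaced by $\infty$. Put $g_i(a)=al_i$ and $v_i(a)=a\Pi_i$. The digits of $a\Pi_i$ can be found by column addition, so the assumptions of Section 1 hold with $2N$ in place of $N$.

Apply Theorem 5 to each batch in turn, and retain the best code whose size is not $\infty$. At the end, write out its symbols and its value. The probability of error is at most $(x+1)/(2N)^2\le1/N$. The choices $D=x$ and $D=\lceil x^{1/\log\log N}\rceil$ give (i) and (ii), and the theorem is proved.

The bounds (i) also hold under the two further restrictions studied in Section 3 of reference 11. These are the cutting-knife limit on $\sum Z_i$ and the limit on the number of nonzero $Z_i$. One takes $M=\{0,\dots,x\}^3\cup\{\infty\}$ and $g_i(a)=(al_i,a,\min(a,1))$, puts $D=|M|$, and retains only the sizes that meet the limits. In the same way one can treat any fixed number of inequalities with nonnegative integer coefficients and right-hand sides at most $N$.

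By exchanging the roles of length and value we can allow the lengths to be large too, if an approximate answer is accepted.

**THEOREM 7.** *Let the lengths, values and capacity of a 0–1 problem all be written in binary. Let $1/\epsilon$ be a positive integer, and let $N$ be at least $1/\epsilon$ plus the length of the input. With probability at least $1-1/N$, a feasible solution of value at least $(1-\epsilon)G(x)$ can be found in time $N^{O(\log\log N)}$ with $O(\log^7N)$ bits of memory.*

Ignore the pieces longer than $x$. Let $\Pi^*$ be the largest remaining value, which we may suppose positive. We use the customary rounded values $\Pi_i'=\lfloor m\Pi_i/(\epsilon\Pi^*)\rfloor$. Each is at most $m/\epsilon$, and can be found with $O(\log N)$ bits by trying the candidates in turn.

Take $M=\{0,\dots,m^2/\epsilon,\infty\}$, $g_i(a)=a\Pi_i'$ and $v_i(a)=(1-a)l_i$. A leading pattern is now a shortest selection with a given rounded value. Apply Theorem 5 to every size, with $D=|M|$ and with $N^4$ in place of $N$. Among the selections that fit, retain one of largest rounded value. Rounding loses at most $\epsilon\Pi^*\le\epsilon G(x)$, which proves the theorem.

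## 5. AN IMPROVEMENT FOR THE UNBOUNDED FUNCTION

FOR THE function $F$ the exponent can be lowered by another logarithm, and chance removed, if we allow memory polynomial in the length of the input. This is of interest when the lengths are too large for a table to be kept.

**THEOREM 8.** *Let all lengths be at most $\lambda$, and let the input, including $x$, have $n$ bits. Then $F(x)$ can be computed deterministically in time $n^{O(1)}\lambda^{O(\log\log\log\lambda)}$ with $n^{O(1)}$ bits of memory.*

We may take $\log\lambda=O(n)$. We begin with two known reductions.

The first is the periodicity of reference 11. Keep only the most valuable piece of each length, so that $m\le\lambda$, and let piece $m$ have the largest ratio $\Pi_i/l_i$. Among any $l_m$ pieces, some nonempty subcollection has total length divisible by $l_m$ and can be replaced by copies of piece $m$. Hence some optimal solution has fewer than $l_m$ other pieces. It follows that $F(x)=F(x-l_m)+\Pi_m$ for $x\ge\lambda^2$, and we may suppose $x<\lambda^2$.

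The second is the support bound of references 6 and 7. Let $Z$ be the lexicographically largest optimal solution. Suppose two different integer vectors $Z',Z''$ between $0$ and $Z$ had the same length. Then $Z+Z'-Z''$ and $Z-Z'+Z''$ would both be feasible, and one would be better than $Z$. Consequently $\prod(Z_i+1)\le x+1\le\lambda^2$.

The binary expansion of $Z_i$ has at most $\log(Z_i+1)$ ones. So $Z$ is a sum of at most $s=\lceil2\log\lambda\rceil$ *bundles*, a bundle being $2^e$ copies of one piece with $0\le e<s$.

We thus have a problem of the kind described in Section 1, with $M=\{0,\dots,x,\infty\}$ and only $s$ variables. Each variable chooses one of the $ms$ bundles or nothing. Bisection would now give the exponent $O(\log s)$. To do better we learn which symbols are *likely*.

In this section let $N=\lambda^{O(1)}$ be a bound on $|M|$, $ms+1$ and $3^s$, and put $w=\lceil\log N\rceil$. Values are now simply stored and added. A *forecast* $\mu$ gives, for each variable $i$, nonnegative fractions $\mu_i(a)$ with denominators at most $N$ and with $\sum_a\mu_i(a)\le1$. The *cost* of a pattern $z$ on $A$ is

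$$\kappa_\mu(z)=\sum_{i\in A}\log\frac1{\mu_i(z_i)}.$$

Each finite term lies between $0$ and $w$. Put $R_j=9\cdot2^{2^j}$, so that $R_{j-1}=3\sqrt{R_j}$.

**Algorithm C (Forecast and Repair).** A call $C_j(A,\mu,y)$ returns a pattern on $A$ of size $y$, or nothing.

> I. If $j=0$ or $A$ is empty, run through the patterns of cost at most $18w$, and return the best of size $y$.
>
> II. Otherwise do the following for all $P\subseteq U\subseteq A$ and all $y'\in M$.
>
> &emsp; 1. Let $u=C_{j-1}(U,\mu,y')$. If nothing is returned, go on to the next choice.
>
> &emsp; 2. For $i\in U$, let $\mu_i'$ give probability 1 to $u_i$.
>
> &emsp; 3. For $i\in A\setminus U$, run $C_{j-1}(U\cup\{i\},\mu,y'')$ for every $y''\in M$. Among the answers that agree with $u$ on $P$, let $\mu_i'(a)$ be the fraction that have $a$ in place $i$. If there are none, let $\mu_i'=0$.
>
> &emsp; 4. Compute $C_{j-1}(A,\mu',y)$.
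>
> III. Return the best pattern found in II.4.

We claim that if the leading pattern $z$ on $A$ of size $y$ has cost at most $R_jw$, then it is returned. This is clear in step I. Otherwise write $R=R_j$, and for $Q\subseteq A$ let $\mathcal L(Q)$ be the set of answers to $C_{j-1}(Q,\mu,y'')$ as $y''$ varies. It has at most $N$ members. By Theorem 1 and induction, it contains $z_Q$ whenever $\kappa_\mu(z_Q)\le3\sqrt R\,w$.

Put $k=\lceil|A|/\sqrt R\rceil$. Choose a uniformly random sequence of distinct indices $i_1,\dots,i_k$ of $A$ and a uniformly random $t\in\{1,\dots,k\}$. Define $U$ and $P$ by (3), and let $y'$ be the size of $z_U$.

The mean of $\kappa_\mu(z_U)$ is at most $(k-1)Rw/|A|\le\sqrt R\,w$. So the event $E$ that $\kappa_\mu(z_U)\le2\sqrt R\,w$ has probability at least $1/2$. When $E$ occurs, step II.1 gives $u=z_U$. Since one more index adds at most $w$ to the cost, we then also have $z_{U\cup\{i\}}\in\mathcal L(U\cup\{i\})$ for every $i\in A$.

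Fix the sequence, and let $Q$ be its set of indices. Let $\nu_t$ count the members of $\mathcal L(Q)$ that agree with $z$ at $i_1,\dots,i_t$. If $z_Q\notin\mathcal L(Q)$, then $E$ occurs for no $t$. Otherwise the nonnegative numbers $\log(\nu_{t-1}/\nu_t)$ have sum at most $w$, and $\mu'_{i_t}(z_{i_t})=\nu_t/\nu_{t-1}$ whenever $E$ occurs. Counting the bracketed quantity as zero outside $E$, we obtain

$$\mathbf E\left[1_E\log\frac1{\mu'_{i_t}(z_{i_t})}\right]\le\frac wk.$$

Both $E$ and $\mu'$ depend only on $P$ and $U$. Given these sets, $i_t$ is uniform on $A\setminus U$. Hence

$$\mathbf E[1_E\,\kappa_{\mu'}(z)]\le|A|w/k\le\sqrt R\,w.$$

Some choice of $P$ and $U$ in $E$ therefore has $\kappa_{\mu'}(z)\le2\sqrt R\,w\le R_{j-1}w$. The algorithm tries that choice, and II.4 then returns $z$. The claim is proved.

Under the uniform forecast every pattern has cost $s\log(ms+1)\le w\log(ms+1)$. It is thus enough to run $C_j$ for each $y\le x$, with $j=O(\log\log\log\lambda)$.

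Each call makes $N^{O(1)}$ recursive calls. Step I can be done depth first, since at each depth at most $2^{18w}$ partial patterns have cost at most $18w$. Each level stores a fixed number of forecasts and patterns, which take $n^{O(1)}$ bits. This completes the proof of Theorem 8.

## 6. RECURSIONS THAT USE ONLY MAXIMA AND SUMS

OUR ALGORITHMS decide what to compute next by looking at the values. The textbook recursion and bisection do not, and we now show what this costs.

Fix the lengths and the capacity $L$ of a 0–1 problem. A *$(\max,+)$ program* is a fixed sequence of $T$ instructions acting on $S$ cells, each of which holds a real number, initially zero. An instruction writes in a cell the maximum or the sum of two operands. An operand is a cell, one of the $\Pi_i$, or a real constant. At the end a designated cell must hold $G(L)$, for every choice of the values. The program may depend in any way on the lengths and on $L$.

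This is the model of references 13 and 16, with a limit on memory. The repeated subdivision of time that we use is related to an argument for resolution proofs in reference 2. We first choose lengths whose partial sums are well spread.

**THEOREM 9.** *Let $m$ be sufficiently large, let $q$ be a prime with $m\le q\le2^{m^{1/5}}$, and put $h=\lceil m^{3/4}\rceil$. There are lengths $l_1,\dots,l_m\le q$ such that, for every set $X$ of at least $h$ indices and every integer $y$, a uniformly random $z\in\{0,1\}^m$ satisfies $\sum_{i\in X}l_iz_i=y$ with probability at most $2/q$.*

Choose the lengths independently and uniformly from $1,\dots,q$. Put $\eta=h/(40m)$, and let $\|\cdot\|$ denote distance to the nearest integer.

For each $\xi=1,\dots,q-1$, the inequality $\|\xi l_i/q\|<\eta$ has probability at most $2\eta+1/q\le3\eta$. The probability that it holds for $u=\lceil h/2\rceil$ or more indices is at most $(3e\eta m/u)^u\le2^{-h/2}$. Since $q2^{-h/2}<1$, we can fix lengths for which this happens for no $\xi$.

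For each such $\xi$, at least $h/2$ indices of $X$ then have $\|\xi l_i/q\|\ge\eta$. We use Fourier inversion modulo $q$ and the inequality $|\cos\pi\beta|\le\exp(-2\|\beta\|^2)$. They bound the probability in the theorem by

$$\frac1q\sum_{\xi=0}^{q-1}\prod_{i\in X}|\cos(\pi\xi l_i/q)|\le\frac1q+\exp(-h\eta^2).$$

As $h\eta^2\ge m^{1/4}/1600$, the last term is at most $1/q$ for large $m$, and the theorem follows.

**THEOREM 10.** *Let $m$, $q$ and the lengths be as in Theorem 9, and put $t=\lfloor(\log m)/30\rfloor$. There is a capacity $L\le mq$ for which every $(\max,+)$ program satisfies*

$$T+1\ge\frac1{2mq}\left(\frac q{2S\lceil\log(T+1)\rceil}\right)^t. \tag{6}$$

Call a vector $z\in\{0,1\}^m$ *full* if it has at least $m/2$ ones and its length is exactly $L$. We choose $L\le mq$ so that at least a fraction $1/(2mq)$ of all the vectors are full. We shall show that every full vector satisfies one of a small number of improbable systems of equations.

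*The equations.* Attach a set of vectors to each operand and each instruction. The operand $\Pi_i$ receives the $i$th unit vector, and a constant or an unwritten cell receives the zero vector. A maximum receives the union of the sets of its operands, and a sum receives all sums of a vector from each. If instruction $g$ receives the set $V_g$, its result has the form $\max\{a\cdot\Pi+c_a;\ a\in V_g\}$.

Let $V$ be the set of the instruction that gives the output. Multiplying $\Pi$ by a large integer and passing to the limit shows that $G(L)=\max\{a\cdot\Pi;\ a\in V\}$. Taking for $\Pi$ the unit vectors and the vector of lengths, we see that every member of $V$ is a 0–1 vector of length at most $L$. Taking $\Pi=z$ for a full $z$, we see that some member of $V$ is at least $z$ in every coordinate. It must equal $z$, because $z$ leaves no room.

Each full $z$ therefore has a derivation tree. Starting from the output, we follow both operands of a sum and one suitable operand of a maximum. A node $v$ of the tree that belongs to an instruction $g$ contributes a vector $z^v\in V_g$.

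Let $X_g$ be the union of the supports of the vectors in $V_g$, and let $L_g$ be their greatest length. Replacing $z^v$ by any other member of $V_g$ gives a member of $V$. It follows that $z-z^v$ vanishes on $X_g$ and that $z^v$ has length $L_g$. Thus

$$\sum_{i\in X_g}l_iz_i=L_g. \tag{7}$$

The sets $X_g$ are nested along each path from the root. For two nodes of which neither is above the other they are disjoint, as one sees by replacing both contributions at once.

*Segments.* Give node $v$ the rank $\lfloor|z^v|/h\rfloor$, where $|z^v|$ is the number of ones. Nodes of positive rank belong to instructions. A *segment* is a maximal connected set of nodes of the same positive rank.

The rank of a node is at least the sum of the ranks of its children, and at most that sum plus one. Hence a segment is a path, and only its lowest node can have children in other segments. The segments therefore form a tree in which each has at most two children. By induction, a segment of rank $j$ has at least $j$ segments at or below it. So there are at least $\lfloor m/(2h)\rfloor$ segments.

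Let the instructions be executed at times $1,\dots,T$, and let the output be read at time $T+1$. The *life* of a segment is the closed interval from the time of its lowest node to the time of the parent of its highest node. For the top segment it ends at $T+1$. The lives of adjacent segments have a point in common. Between any two consecutive times in the life of a segment, the result of one of its nodes is held in a cell.

*Subdivision of time.* We maintain an interval of times, and a connected set $\mathcal C$ of segments whose lives lie in that interval. We start with $1,\dots,T+1$ and with all the segments.

In each round, split the interval into two nearly equal halves. For every segment of $\mathcal C$ whose life meets both halves, *record* the node held in a cell at the dividing moment, and delete the segment. If $j$ segments are deleted, at most $2j+1$ components remain, and the lives in any one component lie in a single half. Continue with the largest component $\mathcal C'$ and its half, and stop when nothing remains.

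Since $|\mathcal C|\le j+(2j+1)|\mathcal C'|$, we have

$$2|\mathcal C|+1\le3^j(2|\mathcal C'|+1).$$

The number $t'$ of recorded nodes is thus at least $\log_3(m/2h)$.

There are at most $H=\lceil\log(T+1)\rceil$ rounds. All the dividing moments are determined by any one point of the last interval split. Given that point, the instruction of a recorded node is determined by a round and a cell.

*Selection of nodes.* The recorded nodes form a forest under ancestry. Rank decreases strictly from parent to child in this forest, since the nodes come from different segments. Keep all its leaves. In each maximal chain of nodes with exactly one child, keep the second, fourth, and so on, counting from the bottom.

Suppose there are $a$ leaves. Then there are fewer than $2a$ nodes outside the chains, and fewer than $2a$ chains. The number of nodes kept is at least $a$, and also at least $a+(t'-4a)/2$. It is therefore at least $t'/4$, which is at least $t$ for large $m$.

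The *private part* of a kept node is its set $X_g$ less the sets of the kept nodes below it. It has at least $h$ elements. For a leaf this holds because the rank is positive. For a chain node, all kept nodes below it lie at or below its grandchild in the forest, whose rank is smaller by at least two. We now discard nodes until exactly $t$ are left, which can only enlarge the private parts.

*The count.* As $z$ ranges over the full vectors, at most $(T+1)(SH)^t$ sets of $t$ instructions arise in this way. For each such set, the equations (7) prescribe the length of $z$ on $t$ disjoint private parts, and these parts depend only on the instructions. By Theorem 9, a random vector satisfies the equations with probability at most $(2/q)^t$. Hence

$$\frac1{2mq}\le(T+1)(SH)^t(2/q)^t,$$

which is (6).

Two cases of Theorem 10 correspond to the two cases of Theorem 6.

First fix $\epsilon$ with $0<\epsilon<1$, and take $q$ between $m^{2/\epsilon}$ and twice that number. Then $L^{1-\epsilon}\le q^{1-\epsilon/2}$. For large $m$, either $T\ge q^{\log m}$ or $2H\le q^{\epsilon/4}$. In the second event we apply (6), and in both we find that a program with at most $L^{1-\epsilon}$ cells has

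$$T\ge q^{\Omega(\epsilon\log m)}\ge L^{\Omega(\epsilon\log m)}.$$

Bisection attains $L^{O(\log m)}$ with only $O(\log m)$ cells. So in this model a table of $L^{1-\epsilon}$ cells improves the exponent by no more than a constant factor.

Next take $q$ between $m^{\log m}$ and twice that number. Then (6) shows that a program whose length is polynomial in $m$ and $L$ needs at least $q^{1-O(1/\log m)}\ge L^{1-O(1/\sqrt{\log L})}$ cells. No such program achieves the saving in Theorem 6(ii).

## 7. CONCLUSIONS

The table of dynamic programming cannot be much shortened in polynomial time by any fixed recursion of maxima and sums. A randomized algorithm that adapts to the values can do without it in time $N^{O(\log\log N)}$. The only facts that algorithm uses are that sizes add commutatively, that there are few of them, and that parts of optimal patterns are optimal.

Two questions are left open. The first is whether time polynomial in $N$ is possible, for arbitrary values, with polylogarithmic memory or even with $x^{1-\epsilon}(\log N)^{O(1)}$ bits for a fixed $\epsilon>0$. The second is whether the random choices in Algorithms A and B can be removed.
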